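# Optimal convergence rates of smoothing spline M-estimates with a discontinuous loss, beyond the Donsker range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothing splines of order $m$ on $[0,1]^p$, $2m>p$, defined by a loss of bounded variation that may jump. The main example is the misclassification loss, for which entropy bounds miss the minimax rate when $m\le p$. Suppose that the estimate takes values in a fixed interval, that a two-sided linear margin condition holds, and that the target is Hölder of order $s\le m$. Suppose also that the density of the data is Hölder of order $\beta\in(0,1]$ across the fitted surface. We prove that the estimate attains the rate $n^{-s/(3s+p)}$, pointwise and in $L^2$, whenever $\beta\ge 2(p-m)/(2m+p)$.

For the misclassification loss this rate is minimax and the threshold is exact. We find the order of the worst-case excess risk for every nonrandom smoothing parameter whose bandwidth tends to zero and whose local sample size tends to infinity. Below the threshold, all such choices are polynomially suboptimal. When $p>m$, the optimally converging estimate overfits: the gap between its test and training errors is polynomially larger than its excess risk.

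**AMS subject classifications:** Primary 62G08, 62G20; secondary 62H30.

**Keywords and phrases:** Smoothing spline, M-estimate, discontinuous loss, empirical risk minimization, non-Donsker class, margin condition, minimax rate.

## 1. Introduction

Let $\xi_i=(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $\xi=(X,Z,Y)$. Here $X\in\mathbb I=[0,1]^p$, $Z$ is real, and $Y$ is a label or another mark. We wish to estimate the minimizer $\theta_0$ of the risk $R(\theta)=E\rho(Z-\theta(X),Y)$. The smoothing spline M-estimate $\hat\theta$ minimizes

$$l_n(\theta)=R_n(\theta)+\lambda\int_{\mathbb I}|D^m\theta|^2,\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\rho(Z_i-\theta(X_i),Y_i).\tag{1.1}$$

This is meaningful when $2m>p$, since point evaluation is then continuous on $H^m(\mathbb I)$.

Cox and O'Sullivan (1990) analyzed such estimates for smooth criteria. Shang (2010) allowed the derivative of the loss to be only Lipschitz, or to jump. He proposed multivariate splines, and classification without a regression model, as the next problems. Later work on splines and related M-estimates includes Shang and Cheng (2013), Kalogridis (2020, 2026) and Cattaneo, Feng and Shigida (2024). In all of these papers the loss itself is continuous.

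In classification the loss of interest jumps. The same is true in maximum score estimation (Manski, 1975) and mode regression (Lee, 1989). Such criteria are well understood for finite-dimensional and kernel-localized parameters (Kim and Pollard, 1990; Seo and Otsu, 2018). For (1.1) there is an obstruction. The subgraphs of a Sobolev ball have bracketing entropy exponent $p/m$, and they form a Donsker class only if $m>p$ (Dudley, 1999). This excludes the linear spline on an interval and the usual thin plate spline in two and three dimensions.

Outside the Donsker range, empirical risk minimization can be suboptimal (Birgé and Massart, 1993). Under a margin condition, Mammen and Tsybakov (1999) and Tsybakov (2004) proved its optimality in classification when the entropy exponent is below one. For larger exponents, optimal or nearly optimal rates have been obtained with other procedures, such as minimization over a finite net or sparse wavelet fitting (see also Tsybakov and van de Geer, 2005).

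Han (2021) proved optimality over non-Donsker classes of sets, with a classification result that requires the class probability to stay away from $1/2$. In that case the supremum of the empirical process is itself of the minimax order. If the class probability crosses $1/2$ linearly, the supremum is too large. For a target of smoothness $m<p$, it bounds the excess risk by $n^{-m/(m+p)}$, whereas the minimax rate is $n^{-2m/(3m+p)}$.

We close this gap for (1.1) in the whole range $2m>p$. The answer depends on a quantity that does not enter the minimax rate: the Hölder exponent $\beta\in(0,1]$ of the density of the data in the variable $z$. Put

$$\beta_*=\frac{2(p-m)}{2m+p}<\frac12 .$$

We restrict $\theta$ to take values in $[0,1]$, and assume a two-sided linear margin condition and a target of Hölder order $s\le m$. The results are as follows.

1. If $\beta\ge\beta_*$ and $\lambda$ is suitably chosen, the excess risk is $O(n^{-2s/(3s+p)})$, with no logarithmic factor. There are corresponding pointwise and uniform bounds. This holds for losses of bounded variation that are constant on both sides of a bounded interval.
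2. For the misclassification loss and $p>m$, the same estimate has a generalization gap of strictly larger polynomial order than its excess risk.
3. For the misclassification loss and $\beta<\beta_*$, the worst-case excess risk is polynomially above the minimax rate for every nonrandom $\lambda\to0$ with $n\lambda^{p/(2m)}\to\infty$. We find its exact order.

The proof slides the observations over a small cube in the $z$ direction, and slides $\hat\theta$ with them. Whatever $\hat\theta$ has gained by fitting noise is carried along and cancels.

This device comes from the theory of random surfaces. Dembin, Elboim, Hadas and Peled (2024), Dembin, Elboim and Peled (2025) and Otto, Palmieri and Wagner (2025) combine it with concentration of the minimal energy. Their models are discrete in $x$, have a first-order energy, and have an environment whose law is invariant under sliding. A statistical sample is not invariant. We restore its law by a rejection step. The mean effect of that step produces the derivative of the population risk, and its fluctuation produces the threshold $\beta_*$. For least squares over convex classes, a related distinction between the stability and the bias of empirical risk minimizers was drawn by Kur, Putterman and Rakhlin (2023).

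Section 2 gives the assumptions, Section 3 the main results, and Section 4 two examples. Section 5 states the auxiliary propositions and Section 6 concludes. The main results are proved in Appendix A and the propositions in Appendix B.

## 2. Notation and assumptions

Let $m,p$ be positive integers with $2m>p$. Define

$$J(u,v)=\sum_{|k|=m}\frac{m!}{k!}\int_{\mathbb I}\partial^ku\,\partial^kv,\qquad J(u)=J(u,u)=\int_{\mathbb I}|D^mu|^2,$$

and $\Theta=\{\theta\in H^m(\mathbb I):0\le\theta\le1\}$. For a nonrandom $\lambda\in(0,1]$, the estimate $\hat\theta$ is any measurable function of the sample, with values in $\Theta$, such that

$$l_n(\hat\theta)\le\inf_\Theta l_n+n^{-2}.$$

The bandwidth and the local sample size are

$$h=1/\lceil\lambda^{-1/(2m)}\rceil,\qquad N=nh^p.$$

We write $P$ for the law of $\xi$, $P_n$ for the empirical measure, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The mark $Y$ lies in a Polish space. Probability spaces are completed, so that suprema of Borel functions over Polish parameter sets are measurable.

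Fix $L\ge2$, $\beta\in(0,1]$ and $s\in(0,m]$.

**Assumption A.1.** *The loss $\rho$ is Borel and $|\rho|\le L$. There is $b\in[0,L]$ such that each $\rho(\cdot,y)$ has total variation at most $L$, and is constant on $(-\infty,-b)$ and on $(b,\infty)$.*

**Assumption A.2.** *The function $\theta_0$ takes values in $[1/L,1-1/L]$, and $\|\theta_0\|_{C^s}\le L$.*

For integer $s$, the space $C^s$ consists of the functions with Lipschitz derivatives of order $s-1$.

**Assumption A.3.** *For some probability measure $\nu$, the vector $\xi$ has a density $f\le L$ with respect to $dx\,dz\,\nu(dy)$. The density of $X$ is at most $L$. Whenever $z$ and $z'$ are within $b+1/L$ of $\theta_0(x)$,*

$$f(x,z,y)\le(1+L|z-z'|^\beta)\,f(x,z',y).$$

**Assumption A.4.** *For each $x$, the function $a\mapsto\iint\rho(z-a,y)f(x,z,y)\,dz\,\nu(dy)$ has a derivative $\zeta(x,a)$ on $[0,1]$, and*

$$\frac1L\le\frac{\zeta(x,a)}{a-\theta_0(x)}\le L\qquad(a\ne\theta_0(x)),$$

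$$|\zeta(x,a')-\zeta(x,a)|\le L\big\{|a'-a|+|a-\theta_0(x)|\,|a'-a|^\beta\big\}.$$

The first part of Assumption A.4 is the margin condition. It gives $R(\theta)-R(\theta_0)\asymp\|\theta-\theta_0\|_{L^2}^2$ for $0\le\theta\le1$. We do not assume that $f$ is smooth in $x$, or that $\hat\theta$ is consistent.

Constants $c,C>0$ depend only on $m,p,s,\beta,L$ and may change from line to line. Finally, let

$$\alpha=\min\Big\{\frac13,\ \frac{2m}{(2m+p)(2-\beta)}\Big\}.$$

Then $\alpha=1/3$ if and only if $\beta\ge\beta_*$. This is always so when $p\le m$ or $\beta\ge1/2$.

## 3. Main results

### 3.1. Convergence rate

**Theorem 3.1.** *Let Assumptions A.1–A.4 hold. For all $n\ge2$, $\lambda\in(0,1]$ and $q\ge2$,*

$$\sup_{x\in\mathbb I}\|\hat\theta(x)-\theta_0(x)\|_q\le C\big\{h^s+(q/N)^{1/3}+N^{-\alpha}\big\},\tag{3.1}$$

$$E\|\hat\theta-\theta_0\|_{\sup}\le C\big\{h^s+(\log n/N)^{1/3}+N^{-\alpha}\big\}.\tag{3.2}$$

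Balancing the terms gives the following result.

**Corollary 3.2.** *Let Assumptions A.1–A.4 hold with $\beta\ge\beta_*$. If $\lambda\asymp n^{-2m/(3s+p)}$, then*

$$ER(\hat\theta)-R(\theta_0)+\sup_xE|\hat\theta(x)-\theta_0(x)|^2=O\big(n^{-2s/(3s+p)}\big).$$

*If $\lambda\asymp(\log n/n)^{2m/(3s+p)}$, then $E\|\hat\theta-\theta_0\|_{\sup}=O\big((\log n/n)^{s/(3s+p)}\big)$.*

**Remark 3.1.** Under the first choice of $\lambda$, (3.1) shows that every weak limit point of $N^{1/3}(\hat\theta(x)-\theta_0(x))$ has tails $O(e^{-ct^3})$. Hence no Bahadur type representation can give a nondegenerate normal limit at this scale. Lemma A.2 takes the place of such a representation. It says that $\hat\theta$ nearly solves the *population* estimating equation along each fixed local direction.

### 3.2. Overfitting and the exact threshold

Now let $Y\in\{-1,1\}$, and predict $Y=1$ when $Z>\theta(X)$. The misclassification loss is

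$$\rho(u,y)=1(y=1,\,u\le0)+1(y=-1,\,u>0).\tag{3.3}$$

Let $\mathcal P=\mathcal P(s,\beta)$ be the set of laws on $\mathbb I\times[0,1]\times\{-1,1\}$ with these properties:

- $(X,Z)$ has a density $\pi\in[1/2,2]$ with $|\pi(x,z)-\pi(x,z')|\le|z-z'|^\beta$.
- The difference quotients in $z$ of $\eta(x,z)=E(Y\mid X=x,Z=z)$ lie in $[1/4,1]$.
- $\eta(x,\theta_0(x))=0$ for a function $\theta_0$ with $\|\theta_0-1/2\|_{C^s}\le1/4$.

All these laws satisfy Assumptions A.1–A.4 with a common $L$ (Example 4.1), and $R(\theta_0)$ is the Bayes risk. Put

$$\mu=N^{-2m/(2m+p)}.$$

**Theorem 3.3.** *Consider the loss (3.3) with $m<p<2m$. If $N\to\infty$ and $h^{2s}=o(\mu)$, then, uniformly over $\mathcal P$,*

$$E\{R(\hat\theta)-R_n(\hat\theta)\}\asymp\mu .$$

The theorem covers the first choice of $\lambda$ in Corollary 3.2. The excess risk is then $O(N^{-2/3})$, while $2m/(2m+p)<2/3$. So Corollary 3.2 cannot be obtained by bounding the excess risk by the generalization gap, however sharply that gap is estimated.

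**Theorem 3.4.** *Consider the loss (3.3) with $2m>p$.*

*(i) For every nonrandom sequence $\lambda$ such that $h\to0$ and $N\to\infty$,*

$$\sup_{\mathcal P}\{ER(\hat\theta)-R(\theta_0)\}\asymp h^{2s}+N^{-2\alpha}.$$

*The best order attainable by such sequences is $n^{-2\alpha s/(s+\alpha p)}$.*

*(ii) Every estimate $\tilde\theta$ with values in $[0,1]$ satisfies, for large $n$,*

$$\sup_{\mathcal P}\{ER(\tilde\theta)-R(\theta_0)\}\ge cn^{-2s/(3s+p)},\qquad\sup_{\mathcal P}E\|\tilde\theta-\theta_0\|_{\sup}\ge c(\log n/n)^{s/(3s+p)}.$$

The rates in (ii) are the minimax rates for every $\beta$, because Corollary 3.2 attains them with a spline of order at least $\max(p,s)$. Thus, among the sequences in (i), *the spline of order $m$ can be tuned to have minimax excess risk over $\mathcal P$, up to a constant, if and only if $\beta\ge\beta_*$.*

**Remark 3.2.** The threshold has a simple explanation. By bending around individual observations, the spline lowers its criterion by an amount of order $\mu$. It gains more where the observations are denser. A displacement $t$ can raise the density by a factor $1+t^\beta$. This gains about $\mu t^\beta$ and costs $t^2$ in risk. The two balance at $t=\mu^{1/(2-\beta)}$, which exceeds $N^{-1/3}$ exactly when $\beta<\beta_*$.

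## 4. Examples

**Example 4.1 (Classification).** For a law in $\mathcal P$, take $b=0$ and let $\nu$ be uniform on $\{-1,1\}$. Then $f=\pi(1+y\eta)$ and $\zeta=\pi\eta$. Since $|\eta|\le3/4$, the density $f$ is bounded below and $\beta$-Hölder for $z\in[0,1]$. Assumptions A.1–A.4 follow. The same verification applies to any fixed bounds on $\pi$ and its Hölder constant, and to any Lipschitz $\eta$ that stays away from $\pm1$ and satisfies the two-sided margin condition.

Take $s=m$. For the linear spline ($m=p=1$) and the planar thin plate spline ($m=p=2$), the excess risk is $O(n^{-1/2})$ for every $\beta>0$. For the thin plate spline with $p=3$, the entropy bound is $n^{-2/5}$ and the minimax rate is $n^{-4/9}$. The spline attains the latter over $\mathcal P$ exactly when $\beta\ge2/7$. Its generalization gap is then of order $n^{-8/21}$.

**Example 4.2 (Mode regression).** Let $Z=\theta_0(X)+e$ and $\rho(u)=1(|u|>b)$ with $b>0$. Suppose that Assumption A.2 holds and that the density $f_X$ of $X$ is bounded above and away from zero. Let $e$ be independent of $X$, with a symmetric $C^1$ density $f_e$ such that $f_e'<0$ on $(0,\infty)$. Then

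$$\zeta(x,\theta_0(x)+u)=f_X(x)\{f_e(u-b)-f_e(u+b)\}.$$

The assumptions hold with $\beta=1$. Corollary 3.2 therefore applies whenever $2m>p$, with no moment condition on $e$.

## 5. Theoretical framework

### 5.1. Cells and the empirical process

Divide $\mathbb I$ into cubes $Q_j$ of side $h$, called cells. Let $d(j,k)$ be the maximum-norm distance between their integer indices. Let $\tilde Q_j$ be the union of the cells $Q_k$ with $d(j,k)\le1$. Put

$$|u|_j^2=h^{-p}\int_{Q_j}\big(u^2+\lambda|D^mu|^2\big).$$

After rescaling $Q_j$ to the unit cube, this norm is equivalent to the $H^m$ norm. Since $m-p/2\ge1/2$, Sobolev's inequalities (Adams, 1975) give, for $x,x'\in Q_j$,

$$|u(x)|\le C|u|_j,\qquad|u(x)-u(x')|\le C|u|_j\,(|x-x'|/h)^{1/2}.\tag{5.1}$$

Also $|\chi u|_j\le C|u|_j$ if $|D^k\chi|\le Ch^{-k}$ for $k\le m$. For $\epsilon\le r$, the ball $\{|u|_j\le r\}$ has a uniform $\epsilon$-net on $Q_j$ of log-cardinality at most $C(r/\epsilon)^{p/m}$ (Birman and Solomjak, 1967).

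Choose a nonrandom reference function $\theta_*$ with

$$B:=\|\theta_*-\theta_0\|_{\sup}+h^m\|D^m\theta_*\|_{\sup}\le Ch^s.$$

One is obtained by extending $\theta_0$ and convolving it, at scale $h$, with a smooth kernel of order $m$. If $\theta_0$ is constant we take $\theta_*=\theta_0$, so that $B=0$. Write

$$\hat u=\hat\theta-\theta_*,\qquad\ell_\theta(\xi)=\rho(Z-\theta(X),Y)-\rho(Z-\theta_*(X),Y).$$

Call a function $g(\xi,a)$, $a\in\mathbb R$, *admissible* if $g(\xi,0)=0$, $|g|\le L$, and, for all $x$, $a$ and $\epsilon>0$,

$$\iint\sup_{|a'-a|\le\epsilon}|g(\xi,a')-g(\xi,a)|\,f(x,z,y)\,dz\,\nu(dy)\le2L^2\epsilon.\tag{5.2}$$

The function $\ell_{\theta_*+a}(\xi)$ is admissible. Indeed, the variation of $\rho(\cdot,y)$ over a sliding window of length $2\epsilon$ has integral at most $2L\epsilon$. Admissibility is preserved by absolute values, by conditional expectation given $X$, and by multiplication by a function of $\xi$ bounded by one. We denote conditional expectation given $X$ by a bar.

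If $p>m$, let $\gamma=p/m$. Otherwise fix $\gamma\in(1,2)$ with $(2+\gamma)(2-\beta)\le6$, which is possible because $\beta>0$. In both cases $1<\gamma<2$ and $\gamma\ge p/m$. Define

$$\mu_q=N^{-2/(2+\gamma)}+(q/N)^{2/3},\qquad A=\mu_q+B^2.$$

**Proposition 5.1.** *Let $g$ be admissible, $2\le q\le N$ and $0<\epsilon_0\le1$. For each $j$ there is a random variable $U_j\ge0$ with $\|U_j\|_{2q}\le C\mu_q/\epsilon_0$ such that, for all $u\in H^m(\mathbb I)$,*

$$h^{-p}\big|(P_n-P)\{1_{Q_j}(X)\,g(\xi,u(X))\}\big|\le\epsilon_0|u|_j^2+U_j.$$

### 5.2. Localization and reproducing kernels

For measurable $\kappa:\mathbb I\to[1/L,L]$, give $H^m(\mathbb I)$ the inner product

$$\langle u,v\rangle_\kappa=2\lambda J(u,v)+\int\kappa uv.$$

Let $K_x^\kappa$ be its reproducing kernel, so that $\langle u,K_x^\kappa\rangle_\kappa=u(x)$.

**Proposition 5.2.** *(i) If $\theta_*\in\Theta$ and $2\le q\le N$, then $\big\||\hat u|_j^2\big\|_{2q}\le CA$ for every $j$.*

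*(ii) There is $\vartheta\in(0,1)$, independent of $\kappa$ and $\lambda$, such that $|K_x^\kappa|_k\le Ch^{-p}\vartheta^{d(j,k)}$ for all $x\in Q_j$ and all $k$.*

Part (i) is a local form of the usual entropy bound. It gives an error of order $A^{1/2}$, which Appendix A improves. The object studied there is the derivative of the penalized population risk,

$$S_\lambda(\theta)v=2\lambda J(\theta,v)+\int\zeta(x,\theta(x))v(x)\,dx .$$

## 6. Conclusion and future work

Under Assumptions A.1–A.4, a smoothing spline with a discontinuous loss keeps the cube root rate in the local sample size for all $2m>p$, provided that $\beta\ge\beta_*$. For the misclassification loss this condition cannot be weakened.

Several questions remain. We have not identified a limit law when $m\le p$. Our lower bounds for the spline do not cover a data-dependent $\lambda$. The sliding argument uses the quadratic penalty, and does not apply as it stands to minimization over a Hölder ball. Finally, the results concern a global near-minimizer of a nonconvex criterion, and do not address its computation.

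## Appendix A: Proofs of the results in Section 3

Throughout, $q\ge2$, and $B$ and $q/N$ are at most a small constant $c_0$. In particular $\theta_*\in\Theta$ and $q/N\le A\le1$. Define

$$M=\inf_{\theta\in\Theta}\Big\{\sum_{i=1}^n\ell_\theta(\xi_i)+n\lambda J(\theta)\Big\}.$$

Let $\Pi$ be a Markov kernel that preserves $P$. Apply it independently to each observation, and let $M'$ be the value of $M$ for the new sample. Any $\theta'\in\Theta$ computed from the old sample is a competitor for the new one. Since $P\Pi\ell_\theta=P\ell_\theta$ for every $\theta$, we obtain

$$\begin{aligned}\frac{E(M'\mid\xi_1,\dots,\xi_n)-M}{n}-\frac1{n^2}\le{}&R(\theta')-R(\hat\theta)+\lambda J(\theta')-\lambda J(\hat\theta)\\&+(P_n-P)(\Pi\ell_{\theta'}-\ell_{\hat\theta}).\end{aligned}\tag{A.1}$$

We also use the following consequence of Theorems 2 and 4 of Boucheron, Bousquet, Lugosi and Massart (2005). Let $F$ be a function of independent variables, and let $F_i$ be its value after the $i$th variable is resampled. Suppose that $|F_i-F|\le D$. Put $\mathcal V=\sum_iE'(F_i-F)_+^2$, where $E'$ averages over the resampling only. Then, with a universal constant $C$,

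$$\|F-EF\|_q\le C\big\{(q\|\mathcal V\|_{q/2})^{1/2}+qD\big\}.\tag{A.2}$$

For the next two lemmas, fix $j$ and a nonrandom $v\in H^m(\mathbb I)$ that vanishes outside $\tilde Q_j$ and has $\max_k|v|_k\le1$. Put

$$\hat S=h^{-p}S_\lambda(\hat\theta)v,\qquad H=\max_{d(j,k)\le1}|\hat u|_k,\qquad\mathcal E=\{H\le c_0\}.$$

Proposition 5.2(i) and the Cauchy–Schwarz inequality give

$$\|H^2\|_{2q}\le CA,\qquad|\hat S|\le C(H+B).\tag{A.3}$$

**Lemma A.1.** *There is a constant $t_0\in(0,1)$ such that the following holds for all sufficiently small $c_0$. For each $0<|t|\le t_0$,*

$$W_t-t\hat S\le Ct^2+|t|^\beta\Gamma_t+\Delta_t\quad\text{on }\mathcal E.\tag{A.4}$$

*Here $W_t=h^{-p}(P_n-P)\{(1-w)\ell_{\theta_*-tv}\}$ for a nonrandom function $w$ with $0\le w\le1/2$, and*

$$\|\Gamma_t\|_{2q}\le CA,\qquad\|\Delta_t\|_q^2\le\frac{Cq}{N}\Big(\Big\|h^{-p}\int_{\tilde Q_j}|\hat u|\Big\|_{q/2}+A\Big).\tag{A.5}$$

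*Proof. Step 1: a kernel that preserves the law.* Let $r_0=1/L$. Take a smooth $\psi$ that equals one on $[-b-r_0/2,\,b+r_0/2]$ and is supported in $(-b-r_0,\,b+r_0)$. Define

$$T_x(z)=z+tv(x)\,\psi(z-\theta_0(x)).$$

For small $t_0$, this is an increasing diffeomorphism of $\mathbb R$. It is the identity outside the band $|z-\theta_0(x)|\le b+r_0$.

By Assumption A.3, $f(x,\cdot,y)$ is either positive or identically zero on this band. Put

$$\varpi(\xi)=f(x,T_xz,y)\,T_x'(z)/f(x,z,y),$$

with $\varpi=1$ where $f=0$. The same assumption gives $(1+\epsilon)^{-1}\le\varpi\le1+\epsilon$ with $\epsilon=C|t|^\beta\le1/4$. Let $w=1-\varpi/(1+\epsilon)$ if $x\in\tilde Q_j$, and $w=0$ otherwise. Then $0\le w\le2\epsilon$.

The kernel $\Pi$ keeps $x$. With probability $1-w(\xi)$ it replaces $(z,y)$ by $(T_xz,y)$. Otherwise it draws $(z,y)$ afresh from the conditional law given $X=x$.

For $x\in\tilde Q_j$, a change of variables shows that the first branch contributes exactly $(1+\epsilon)^{-1}$ times that conditional law. The second branch contributes the rest. Thus $\Pi$ preserves the conditional law given $X$. It leaves the observations with $x\notin\tilde Q_j$ unchanged.

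*Step 2: the comparison.* If $|a-\theta_0(x)|\le r_0/4$, then

$$\rho(T_xz-a-tv(x),y)=\rho(z-a,y)\quad\text{for all }z,y.\tag{A.6}$$

Indeed, the two arguments of $\rho$ agree when $|z-\theta_0(x)|\le b+r_0/2$. For other $z$, monotonicity of $T_x$ shows that both exceed $b$ or both are below $-b$.

Work on $\mathcal E$. For small $t_0$ and $c_0$, the function $\theta'=\hat\theta+tv$ lies in $\Theta$. Moreover, (A.6) applies on $\tilde Q_j$ to $a=\hat\theta(x)$ and to $a=\theta_*(x)-tv(x)$. Hence $\ell_{\theta'}(x,T_xz,y)=\ell_{\hat\theta}(\xi)-\ell_{\theta_*-tv}(\xi)$, and

$$\Pi\ell_{\theta'}-\ell_{\hat\theta}=-w\ell_{\hat\theta}+w\bar\ell_{\theta'}-(1-w)\ell_{\theta_*-tv}.\tag{A.7}$$

Every term on the right that depends on $\hat\theta$ carries the small factor $w$.

Apply Proposition 5.1 to the first two terms, divided by $2\epsilon$, on each cell of $\tilde Q_j$. This gives

$$h^{-p}(P_n-P)(\Pi\ell_{\theta'}-\ell_{\hat\theta})\le C|t|^\beta(H^2+t^2+U)-W_t,\qquad\|U\|_{2q}\le CA.$$

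By Assumption A.4,

$$h^{-p}\{R(\theta')-R(\hat\theta)+\lambda J(\theta')-\lambda J(\hat\theta)\}\le t\hat S+Ct^2+C|t|^{1+\beta}(H+B).$$

The last term is at most $Ct^2+C|t|^\beta(H^2+B^2)$. Now (A.1) gives (A.4), with

$$\Gamma_t=C(H^2+B^2+U),\qquad\Delta_t=N^{-1}\{M+n^{-1}-E(M'\mid\xi_1,\dots,\xi_n)\}.$$

*Step 3: concentration.* Let $\mathcal G$ be generated by all the $X_i$ and by those $\xi_i$ for which $X_i\notin\tilde Q_j$. By Step 1, $M$ and $M'$ have the same conditional law given $\mathcal G$. Therefore

$$N\|\Delta_t\|_q\le1+2\|M-E(M\mid\mathcal G)\|_q.$$

Resample $(Z_i,Y_i)$ given $X_i\in\tilde Q_j$, and call the resulting observation and minimum $\xi_i'$ and $M_i$. Then $|M_i-M|\le2L$, and

$$M_i-M\le\ell_{\hat\theta}(\xi_i')-\ell_{\hat\theta}(\xi_i)+n^{-1}.$$

The variance proxy in (A.2) therefore satisfies

$$\mathcal V\le C+CnP_n\big\{1_{\tilde Q_j}\big(|\ell_{\hat\theta}|+\overline{|\ell_{\hat\theta}|}\big)\big\}\le CN\Big\{h^{-p}\int_{\tilde Q_j}|\hat u|+H^2+U'\Big\},$$

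where $\|U'\|_{2q}\le CA$. The second inequality uses (5.2) for the mean and Proposition 5.1 for the deviation. Apply (A.2) conditionally on $\mathcal G$, take $q$th powers and integrate. Since $q/N\le A$, this proves (A.5). □

**Lemma A.2.** *Let $D_q=\sup_x\|\hat u(x)\|_q$ and*

$$t_q=(qD_q/N)^{1/4}+(q/N)^{1/3}+A^{1/(2-\beta)}.$$

*Then $\|\hat S\|_q\le Ct_q$.*

*Proof.* By Young's inequality, $(qA/N)^{1/4}\le A+(q/N)^{1/3}\le t_q$. So (A.5) and Minkowski's inequality give $\|\Delta_{\pm t}\|_q\le Ct_q^2$. For $t_q\le t\le t_0$, Bernstein's inequality and (5.2) give

$$\|W_{\pm t}\|_{2q}\le C\{(qt/N)^{1/2}+q/N\}\le Ct^2(t_q/t)^{3/2}.$$

Also $\|t^\beta\Gamma_{\pm t}\|_{2q}\le Ct^2(t_q/t)^{2-\beta}$.

Use (A.4) with $t$ and with $-t$. For a suitable constant $C_1\ge1$, the event $\mathcal E\cap\{|\hat S|>C_1t\}$ forces one of $|W_{\pm t}|$, $t^\beta\Gamma_{\pm t}$, $|\Delta_{\pm t}|$ to exceed $t^2$. By Markov's inequality,

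$$\Pr(\mathcal E,\ |\hat S|>C_1t)\le(Ct_q/t)^{2q}.$$

By (A.3), we may take $c_0$ so small that $|\hat S|\le t_0$ on $\mathcal E$. The last bound then holds for all $t\ge t_q$. Integrating it gives $\|\hat S1_{\mathcal E}\|_q\le Ct_q$.

Outside $\mathcal E$, (A.3) gives $|\hat S|\le CH^2$, and $\|H^2\|_q\le CA\le Ct_q$. □

**Proof of Theorem 3.1.** Put $r_q=B+(q/N)^{1/3}+N^{-\alpha}$. If $B>c_0$ or $q/N>c_0$, the bounds are trivial, because $|\hat\theta-\theta_0|\le1$. Otherwise we show that $D_q\le Cr_q$.

Let $\hat\kappa(x)=\zeta(x,\hat\theta(x))/(\hat\theta(x)-\theta_0(x))$, with the value one where the denominator vanishes. Then $1/L\le\hat\kappa\le L$. For every $v\in H^m(\mathbb I)$,

$$\big|S_\lambda(\hat\theta)v-\langle\hat u,v\rangle_{\hat\kappa}\big|=\Big|2\lambda J(\theta_*,v)+\int\hat\kappa(\theta_*-\theta_0)v\Big|\le CBh^p\sum_k|v|_k.\tag{A.8}$$

Define $V\in H^m(\mathbb I)$ by $\langle V,v\rangle_1=\langle\hat u,v\rangle_{\hat\kappa}$ for all $v$. Then $V(x)=\langle\hat u,K_x^1\rangle_{\hat\kappa}$, and the kernel $K_x^1$ is nonrandom.

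Take a partition of unity $\chi_k$ on $\mathbb I$, with $\chi_k$ supported in $\tilde Q_k$ and $|D^i\chi_k|\le Ch^{-i}$ for $i\le m$. Apply Lemma A.2 to a multiple of each $\chi_kK_x^1$, and sum over $k$ using Proposition 5.2(ii). Together with (A.8), this gives

$$\sup_x\|V(x)\|_q\le C(t_q+B).$$

Next,

$$\hat u(x)=\langle\hat u,K_x^{\hat\kappa}\rangle_{\hat\kappa}=\langle V,K_x^{\hat\kappa}\rangle_1=V(x)+\int(1-\hat\kappa)VK_x^{\hat\kappa}.$$

The kernel $K_x^{\hat\kappa}$ is random. However, for $x\in Q_j$, Proposition 5.2(ii) bounds it on $Q_k$ by the nonrandom number $Ch^{-p}\vartheta^{d(j,k)}$. Minkowski's inequality therefore gives $D_q\le C(t_q+B)$.

We have $D_q\le1$. By Young's inequality, the term $C(qD_q/N)^{1/4}$ is at most $D_q/2+C'(q/N)^{1/3}$. Hence

$$D_q\le C\{B+(q/N)^{1/3}+A^{1/(2-\beta)}\}\le Cr_q.$$

The last step uses $1/2\le1/(2-\beta)\le1$ and the choice of $\gamma$. This proves (3.1).

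Now let $G$ be a union of $k$ cells, and suppose that $q\ge\log(kN)$. A grid in $G$ of mesh $h/N^2$ has at most $CkN^{2p}$ points, and $(CkN^{2p})^{1/q}\le C$. On $Q_j$, (5.1) shows that $\hat u$ differs from its value at the nearest grid point by at most $C|\hat u|_j/N$. Proposition 5.2(i) then gives

$$\Big\|\sup_G|\hat u|\Big\|_q\le C(D_q+N^{-1})\le Cr_q.\tag{A.9}$$

Take $G=\mathbb I$, so that $kN=n$, and $q=\max(2,\log n)$. This gives (3.2). □

In the remaining proofs the loss is (3.3), so that

$$\ell_\theta(\xi)=Y\{1(Z\le\theta(X))-1(Z\le\theta_*(X))\}.$$

Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$ with $0\le\varphi\le1$, and let $\varphi_j$ be its copy rescaled to $Q_j$. We take $\varphi$ small enough that $|\varphi_j|_j\le1$.

**Proof of Theorem 3.3.** Since $\theta_*$ is nonrandom, the quantity to be estimated equals $E(P-P_n)\ell_{\hat\theta}$. With $q=2$ we have $A\asymp\mu$. Propositions 5.1 and 5.2(i), summed over the cells, give the upper bound.

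For the lower bound, divide $\mathbb I$ into cubes of side $h_1\asymp(\lambda/n)^{1/(2m+p)}$. Then

$$nh_1^p\mu\asymp1,\qquad n\lambda\mu^2h_1^{p-2m}\asymp1.$$

On each such cube consider a rescaled copy of $\epsilon\mu\varphi$, where $\epsilon$ is a small constant. This bump has $n\lambda J\le C\epsilon^2$. The region between $\theta_*$ and $\theta_*$ plus the bump has probability of order $\epsilon/n$. So, with probability at least $c\epsilon$, it contains exactly one observation, and that observation has label $-1$.

Let $u$ be the sum of the bumps for which this happens, and let $k$ be their number. Then $Ek\ge c\epsilon n\mu$, and $\theta_*+u\in\Theta$ for large $n$. Moreover,

$$l_n(\theta_*+u)\le R_n(\theta_*)+2\lambda J(\theta_*)-(1-C\epsilon^2)k/n.$$

Fix $\epsilon$ with $C\epsilon^2\le1/2$. It follows that $ER_n(\hat\theta)\le R(\theta_*)+CB^2-c\mu+n^{-2}$. On the other hand, $R(\hat\theta)\ge R(\theta_0)\ge R(\theta_*)-CB^2$. Since $B^2=o(\mu)$, the result follows. □

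**Proof of Theorem 3.4(i).** The upper bound follows from (3.1). For the lower bound we construct laws in $\mathcal P$ with $\theta_*=\theta_0$, and use

$$ER(\hat\theta)-R(\theta_0)\ge c\Big(E\int|\hat u|\Big)^2.$$

Write $\delta=N^{-1/3}$. The laws in (a) and (b) satisfy the assumptions with $\beta=1$, and we apply the preceding results to them with that value and $q=2$. Note that $\mu_2=o(\delta)$, because $\gamma<2$.

*(a) The term $N^{-1/3}$.* Take $\pi=1$, $\theta_0=1/2$ and $\eta=(z-\theta_0)/2$. Then $B=0$ and $A=o(\delta)$.

Use Lemma A.1 with $v=\varphi_j$, and add (A.4) for $t=\delta$ and $t=-\delta$. The terms containing $\hat S$ cancel. Since $\Pr(\mathcal E)\to1$ and $\Gamma_{\pm\delta}=o_p(\delta)$, there is a constant $C_2$ such that

$$W_\delta+W_{-\delta}\le C_2\delta^2+\Delta_\delta+\Delta_{-\delta}$$

with probability tending to one, uniformly in $j$.

The functions $\ell_{\theta_0-\delta v}$ and $\ell_{\theta_0+\delta v}$ have disjoint supports, each of probability $\delta h^p\int\varphi$. So $\delta^{-2}(W_\delta+W_{-\delta})$ has variance bounded above and away from zero. It is a sum of independent centered terms bounded by $C\delta$. By the Berry–Esseen theorem, it exceeds $C_2+1$ with probability at least $c$ for large $n$.

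Hence $\|\Delta_\delta\|_2+\|\Delta_{-\delta}\|_2\ge c\delta^2$. By (A.5),

$$h^{-p}E\int_{\tilde Q_j}|\hat u|\ge cN\delta^4-A\ge c'\delta.$$

Summing over $j$ gives $E\int|\hat u|\ge c\delta$.

*(b) The term $h^s$.* By (a) and a subsequence argument, we may assume that $\delta=o(h^s)$. Take $\pi=1$, $\theta_0=1/2+ch^s\sum_j\varphi_j$ and $\eta=(z-\theta_0(x))/2$. This law belongs to $\mathcal P$ for small $c$.

Here $D_2\le Ch^s$, so $t_2=o(h^s)$. Integration by parts gives

$$S_\lambda(\hat\theta)\varphi_j=2\lambda J(\theta_0,\varphi_j)+\int\hat u\,\{2\lambda(-\nabla^2)^m\varphi_j+\varphi_j/2\}.$$

The first term is at least $c'h^{s+p}$, and the function in braces is bounded and supported in $Q_j$. By Lemma A.2, the left side has $L^2$ norm $o(h^{s+p})$. Thus $E\int_{Q_j}|\hat u|\ge c''h^{s+p}$, and we sum over $j$.

*(c) The term $N^{-\alpha}$ when $\beta<\beta_*$.* In this case $p>m$, $\alpha<1/3$, $\beta<1/2$ and $\mu=N^{-\alpha(2-\beta)}$. Translate the vertical coordinate, so that $z$ and $\theta$ range over $[-1/2,1/2]$. Take $\theta_0=0$ and $\eta=z/2$. Put

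$$\omega=C_3N^{-\alpha},\qquad\sigma=c_1\omega^{\beta-1}.$$

Then $\sigma\to\infty$, $\sigma\omega\to0$ and $\sigma\mu\asymp N^{-\alpha}$.

Let $\pi(x,z)=(1-\sigma z)^{-1}$ for $|z|\le\omega$. Continue it linearly to the value one at $|z|=2\omega$, and by one beyond. Restore total mass one by adding a tent of height $O(\sigma\omega)$ on $[2\omega,3\omega]$. Then

$$|\pi(x,z)-\pi(x,z')|\le C\sigma\min(|z-z'|,\omega)\le Cc_1|z-z'|^\beta.$$

For a small absolute constant $c_1$, this law lies in $\mathcal P$ for large $n$, whatever the value of $C_3$.

Call $Q_j$ *bad* if $\sup_{Q_j}|\hat\theta|>\omega/2$. Apply (A.9) with $G=Q_j$, $q=2\log N$ and $B=0$. Its constant is uniform over $\mathcal P$, and $r_q\le2N^{-\alpha}$ for large $n$. By Markov's inequality, we can therefore fix $C_3$ so that

$$\Pr(Q_j\text{ is bad})\le N^{-2}\quad\text{for all }j.\tag{A.10}$$

We next show that the estimate is rough. Apply Proposition 5.1 with $q=2$, cells of side $h'\asymp kh$, and $h'^{2m}$ in place of $\lambda$. Here $k$ is a constant. Together with Theorem 3.3, this gives

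$$c\mu\le E\|\hat\theta\|_{L^2}^2+Ck^{2m}\lambda EJ(\hat\theta)+Ck^{-2mp/(2m+p)}\mu.$$

The first term on the right is $O(N^{-2\alpha})=o(\mu)$. Taking $k$ large, we obtain

$$\lambda EJ(\hat\theta)\ge c_2\mu.\tag{A.11}$$

Now we move the sample toward higher density. Let $F$ be the distribution function of $Z$. For $0<\tau\le\omega/4$, put

$$Tz=F^{-1}\big((F(z)+\tau)\bmod1\big),\qquad\Lambda z=\frac{1-e^{-\sigma\tau}}{\sigma}+e^{-\sigma\tau}z.$$

With the endpoints identified, $T$ is a bijection that preserves the law of $Z$. For $|z|\le\omega$ we have $F(z)-F(0)=-\sigma^{-1}\log(1-\sigma z)$. Hence $T=\Lambda$ on $|z|\le\omega/2$.

Let $\Pi$ replace $z$ by $Tz$, and reverse the label with probability

$$w(z,y)=\Big(1-\frac{1+y\eta(Tz)}{1+y\eta(z)}\Big)_+.$$

This kernel preserves $P$. Moreover, $\tilde w=w\,1(|z|\le\omega/2)$ is at most $C\tau$.

The map $\Lambda$ contracts toward the point $1/\sigma\in[-1/2,1/2]$. So $\theta'=\Lambda\hat\theta$ is feasible, and $J(\theta')=e^{-2\sigma\tau}J(\hat\theta)$. Multiplying $\hat\theta$ by $e^{-\sigma\tau}$ does not increase its risk, and the additive constant in $\Lambda$ is at most $\tau$. Therefore

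$$R(\theta')-R(\hat\theta)\le C\tau\Big(\int|\hat\theta|+\tau\Big).$$

Let $a_0=\Lambda^{-1}(0)$, so that $|a_0|\le\omega/2$. Over a cell that is not bad, $T$ maps the interval between $a_0$ and $\hat\theta(x)$ onto the interval between $0$ and $\theta'(x)$. Over such a cell,

$$\Pi\ell_{\theta'}-\ell_{\hat\theta}=-2\tilde w\ell_{\hat\theta}-(1-2w)\ell_{a_0}.$$

Over a bad cell, the two sides differ by at most a constant.

Apply $P_n-P$ and take expectations. The last term is a nonrandom function and contributes zero. The first contributes at most $C\tau\mu$, by Propositions 5.1 and 5.2(i). The bad cells contribute at most $C/N$, by (A.10), the Cauchy–Schwarz inequality and the bound $\|P_n1_{Q_j}\|_2\le Ch^p$.

Since $EM'=EM$, taking expectations in (A.1) and using (A.11) yields

$$c_2\sigma\tau\mu\le C\tau\Big(E\int|\hat\theta|+\tau+\mu\Big)+\frac CN.$$

Take $\tau=c_3\sigma\mu$ with $c_3$ small, and divide by $\tau$. Both $\mu$ and $1/(N\tau)$ are $o(N^{-\alpha})$. Hence $E\int|\hat\theta|\ge cN^{-\alpha}$.

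Parts (a)–(c) prove the lower bound. Minimizing $h^{2s}+(nh^p)^{-2\alpha}$ over $h$ gives the last assertion. □

**Proof of Theorem 3.4(ii).** This is the standard construction, as in Mammen and Tsybakov (1999). We check that it fits inside $\mathcal P$.

Use the translated coordinate and take $\pi=1$. Let $\psi$ be smooth, equal to one on $[-1,1]$, and supported in $[-2,2]$. For $e_j\in\{0,1\}$, put

$$\theta_0=ch^s\sum_je_j\varphi_j,\qquad\eta(x,z)=\{z-\theta_0(x)\psi(z/h^s)\}/2.$$

For small $c$, these laws belong to $\mathcal P$. Changing one $e_j$ changes $\eta$ by at most $Cch^s$, on a set of measure at most $4h^{s+p}$. The Kullback–Leibler divergence between the corresponding samples is therefore at most $Cc^2nh^{3s+p}$.

Assouad's lemma with $h\asymp n^{-1/(3s+p)}$ gives the first bound. Fano's lemma, applied to the single bumps with $h\asymp(\log n/n)^{1/(3s+p)}$ and $c$ small, gives the second. Both lemmas are in Tsybakov (2009, Chapter 2). □

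## Appendix B: Proofs of the propositions in Section 5

**Proof of Proposition 5.1.** We use two standard facts. Consider at most $e^D$ functions, $D\ge1$, bounded by a constant and with second moments at most $h^p\epsilon$. Let $G$ be the maximum of $h^{-p}|(P_n-P)(\cdot)|$ over them. Then

$$EG\le C\{(\epsilon D/N)^{1/2}+D/N\},\qquad\|G\|_{4q}\le C\{EG+(q\epsilon/N)^{1/2}+q/N\}.\tag{B.1}$$

The first follows from Bernstein's inequality and the second from Talagrand's inequality (Massart, 2000). As is usual for classes of sets (Dudley, 1999; Han, 2021), we stop the chaining with a bound in $L^1$.

For $r\ge\mu_q^{1/2}$, let $G_r$ be the supremum, over $|u|_j\le r$, of the left side in the proposition. Put $\epsilon_*=(r^\gamma/N)^{1/(1+\gamma)}$. Then $\epsilon_*\le r$ and $(r/\epsilon_*)^\gamma=N\epsilon_*$.

Take a uniform $\epsilon_*$-net of the ball, of log-cardinality at most $CN\epsilon_*$. By (5.2),

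$$G_r\le G'+G''+C\epsilon_*.$$

Here $G'$ is the maximum of the process over the net. The variable $G''$ is the corresponding maximum for the oscillations in (5.2), taken with radius $\epsilon_*$ around the elements of the net.

By (B.1), $EG''\le C\epsilon_*$. For $G'$, chain through nets of radii $C2^{-k}r$, $0\le k\le k_*$, starting from $u=0$, where $2^{-k_*}r\asymp\epsilon_*$. Since $\gamma>1$, the last level dominates:

$$EG'\le C\sum_{k\le k_*}\big\{(r2^{k(\gamma-1)}/N)^{1/2}+2^{k\gamma}/N\big\}\le C\epsilon_*.$$

The second part of (B.1) now gives

$$\|G_r\|_{4q}\le C\{\epsilon_*+(qr/N)^{1/2}+q/N\}\le C\mu_q\big(r/\mu_q^{1/2}\big)^{2/3}.$$

Here we used $N^{-1}\le\mu_q^{1+\gamma/2}$, $\gamma/(1+\gamma)<2/3$ and $q/N\le\min(\mu_q,\mu_q^{3/2})$.

Put $\Xi=\mu_q^{-1}\sum_{k\ge0}2^{1-k}G_{2^k\sqrt{\mu_q}}$. Then $\|\Xi\|_{4q}\le C$, and the process at any $u$ is at most $\Xi(\mu_q+\mu_q^{1/2}|u|_j)$. The result follows with $U_j=\mu_q\{\Xi+\Xi^2/(4\epsilon_0)\}$. □

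The next lemma is a form of the hole-filling argument of Widman (1971).

**Lemma B.1.** *Let $\mathcal U\subset H^m(\mathbb I)$ be closed under multiplication by smooth functions with values in $[0,1]$. Let $F_k(v)$ depend only on the restriction of $v$ to $Q_k$. Suppose that, for some numbers $e_k\ge0$,*

$$c|v|_k^2-e_k\le F_k(v)\le C|v|_k^2+e_k,\qquad v\in\mathcal U.$$

*If $u\in\mathcal U$ minimizes $\sum_kF_k$ over $\mathcal U$ up to an error $e\ge0$, then*

$$|u|_j^2\le C'\Big(e+\sum_k\vartheta_0^{d(j,k)}e_k\Big).$$

*The constants $C'$ and $\vartheta_0\in(0,1)$ depend only on $c,C,m,p$.*

*Proof.* Let $E_r=\sum_{d(j,k)\le r}|u|_k^2$. Choose a smooth $\chi$ with values in $[0,1]$ and $|D^i\chi|\le Ch^{-i}$ for $i\le m$. Let it vanish on the cells with $d(j,k)\le r$ and equal one on those with $d(j,k)>r+1$.

Compare $u$ with $\chi u$. The cells with $d(j,k)>r+1$ cancel. So, for some constant $C_4>c$,

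$$cE_{r+1}\le C_4(E_{r+1}-E_r)+e+2\sum_{d(j,k)\le r+1}e_k.$$

With $\vartheta_0=1-c/C_4$, this reads

$$E_r\le\vartheta_0E_{r+1}+C_4^{-1}\Big(e+2\sum_{d(j,k)\le r+1}e_k\Big).$$

Iterate from $r=0$, noting that $E_r$ is bounded in $r$. □

**Proof of Proposition 5.2.** (i) Take $\mathcal U=\Theta-\theta_*$. It has the required closure property because $\theta_*\in\Theta$. Let

$$F_k(v)=h^{-p}\Big\{P_n(1_{Q_k}\ell_{\theta_*+v})+\lambda\int_{Q_k}\big(|D^m(\theta_*+v)|^2-|D^m\theta_*|^2\big)\Big\}.$$

If $P_n$ is replaced by $P$, Assumption A.4 places this expression between $c|v|_k^2-CB^2$ and $C|v|_k^2+CB^2$. Proposition 5.1 with $\epsilon_0=c/2$ then verifies the hypothesis of Lemma B.1, with $e_k=U_k+CB^2$. The function $\hat u$ is a minimizer up to the error $e=n^{-2}h^{-p}\le1/N$. The lemma and Minkowski's inequality give the claim.

(ii) The function $h^pK_x^\kappa$ minimizes $h^{-p}\langle v,v\rangle_\kappa-2v(x)$ over $H^m(\mathbb I)$. Split the quadratic part among the cells, and assign the linear term to $Q_j$. By (5.1), Lemma B.1 applies with $e=0$ and $e_k=C\,1(k=j)$. The claim follows with $\vartheta=\vartheta_0^{1/2}$. □

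## References

Adams, R. A. (1975). *Sobolev Spaces*. Academic Press.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* **73** 331–355.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

Cattaneo, M. D., Feng, Y. and Shigida, B. (2024). Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715.

Cox, D. D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18** 1676–1695.

Dembin, B., Elboim, D., Hadas, D. and Peled, R. (2024). Minimal surfaces in random environment. Preprint.

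Dembin, B., Elboim, D. and Peled, R. (2025). Minimal surfaces in strongly correlated random environments. arXiv:2504.10379.

Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642–2671.

Kalogridis, I. (2020). Asymptotics for M-type smoothing splines with non-smooth objective functions. arXiv:2002.04898.

Kalogridis, I. (2026). Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. arXiv:2606.22993.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. *Adv. Neural Inf. Process. Syst.* **36**.

Lee, M.-J. (1989). Mode regression. *J. Econometrics* **42** 337–349.

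Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* **3** 205–228.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann. Probab.* **28** 863–884.

Otto, F., Palmieri, M. and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

Seo, M. H. and Otsu, T. (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Ann. Statist.* **46** 344–369.

Shang, Z. (2010). Convergence rate and Bahadur type representation of general smoothing spline M-estimates. *Electron. J. Stat.* **4** 1411–1442.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* **41** 2608–2638.

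Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* **32** 135–166.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tsybakov, A. B. and van de Geer, S. A. (2005). Square root penalty: Adaptation to the margin in classification and in edge estimation. *Ann. Statist.* **33** 1203–1224.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5** 299–308.
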